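# A Higher-Order Max-Flow Min-Cut Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the maximum concurrent flow $f$ of an undirected, edge-capacitated network, with arbitrary demands on $k$ terminals, in terms of its multiway sparsest cuts. Let $\rho_j$ be the least value for which there are $j$ disjoint vertex sets of sparsity at most $\rho_j$, so that $\rho_1$ is the sparsest cut ratio $\alpha$. For every $\epsilon>0$ we prove
$$\frac1f\le(1+\epsilon)\sum_{j=1}^k\frac1{j\rho_j}+\frac{O_\epsilon(1)}{\alpha}.$$
This refines the logarithmic bound on the max-flow min-cut ratio, and it is tight up to a constant factor for every rate of growth of the $\rho_j$. For uniform demands the coefficient drops to $1/2+\epsilon$, and it cannot drop below $0.48$. For fixed $\epsilon$, a randomized polynomial time algorithm finds disjoint sets that witness the displayed inequality. We also show that $\alpha/f$ is always less than the harmonic sum $\mathcal H(k)$, which halves Garg's bound of $2\mathcal H(n)$.

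## 1 Introduction

The commodities of a multicommodity flow problem compete for the same edges, and the simplest obstacle to routing them is a cut that separates more demand than it has capacity. The *sparsity* of a cut is its capacity divided by the demand it separates. The least sparsity, $\alpha$, bounds from above the *throughput* $f$, the largest fraction of all demands that can be routed at once.

For undirected networks, Leighton and Rao [19] proved $\alpha/f=O(\log n)$ for uniform demands and showed that expanders attain this order. Linial, London and Rabinovich [20] and Aumann and Rabani [3] obtained $O(\log k)$ for arbitrary demands on $k$ terminals, using Bourgain's embedding [7]. Günlük [13] replaced $k$ by the vertex cover number of the demand graph. Garg [12] recast the embedding as a packing of cuts and proved $\alpha/f\le2\mathcal H(n)$, where $\mathcal H(n)=\sum_{j\le n}1/j$.

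All these bounds compare the flow with a single cut. We show that the $j$-th term of the harmonic sum can be charged to $j$ disjoint cuts. With $\rho_j$ as in the abstract, put
$$\Psi=\sum_{j=1}^k\frac1{j\rho_j}.$$
Our main theorem states that $1/f\le(1+\epsilon)\Psi+O_\epsilon(1)/\alpha$ in every undirected, edge-capacitated network.

Since $\Psi\le\mathcal H(k)/\alpha$, this contains the logarithmic bound, and it can be far smaller. On a square grid with uniform demands, for example, $\rho_j=\Omega(\alpha\sqrt j)$ and the theorem gives a constant ratio. In general the ratio is $O(\log J)$ if at most $J$ disjoint sets have sparsity below $4\mathcal H(k)\alpha$. It is also at most doubly logarithmic in the number of cuts of sparsity below $32\mathcal H(k)\alpha$.

We show that $\Psi$ has the right order for every rate of growth of the $\rho_j$. For uniform demands we locate its best coefficient between $0.48$ and $1/2$. The worst-case order of $\alpha/f$ of course remains $\log k$. Our algorithm approximates the sparsest cut within $O(\log J)$, but in the worst case it does not improve on the $O(\sqrt{\log k})$ guarantee of Chang, Naor and Ren [9].

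The closest earlier work concerns product demands. Bansal, Jambulapati and Saranurak [5] construct flow-expander decompositions by paying roughly the logarithm of the number of clusters they create. Anand [1] improves their decomposition and studies a fine-grained flow-cut gap in that setting. Arora, Ge and Sinop [2] exploit the expansion of small sets to approximate the uniform sparsest cut. The numbers $\rho_j$ are the analogues of the multiway expansion constants in the higher-order Cheeger inequalities [17, 21], and $\Psi$ resembles the average conductance of Lovász and Kannan [22].

Several ingredients of the proof are borrowed. Random seeds with harmonic weights come from [7, 12]. Randomly chosen centers underlie the partitions of [8, 11], and Miller, Peng and Xu [23] compare the two smallest shifted distances. Radii defined by the mass of a ball appear in [10, 16]. The use of prices to control the sizes of Voronoi cells is known from [4]. Our lower bound uses recursive edge substitution, as in [15, 18].

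Section 2 fixes notation. Section 3 describes the packing, derives the bound $\mathcal H(k)$ and states the main theorem, which is proved in Section 4. Section 5 gives the algorithm, Section 6 treats uniform demands, and Section 7 proves tightness.

## 2 Notation and Preliminaries

Let $G=(V,E)$ be a complete undirected graph on $n$ vertices, with non-negative capacities $\mathbf c$ and demands $\mathbf d$ on its edges. The *terminals* are the endpoints of edges of positive demand. They form a set $T$ of size $k\ge2$.

We write $\nabla(S)$ for the set of edges leaving $S$. The sparsity of $S$ is $\mathbf c(\nabla(S))/\mathbf d(\nabla(S))$, taken to be $\infty$ if the denominator vanishes. Define
$$\rho_j=\min_{S_1,\dots,S_j\text{ disjoint}}\ \max_i\ \frac{\mathbf c(\nabla(S_i))}{\mathbf d(\nabla(S_i))}.$$
Then $\alpha=\rho_1=\rho_2\le\rho_3\le\cdots$, and $\rho_j=\infty$ for $j>k$. We assume $\alpha>0$, since otherwise $f=0$.

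For non-negative lengths $l$ obeying the triangle inequality, put
$$C=\sum_e\mathbf c(e)l(e),\qquad D=\sum_e\mathbf d(e)l(e).$$
By linear programming duality, $f$ is the minimum of $C/D$ over all such $l$ with $D>0$. In our upper bounds, $l$ is a fixed minimizer.

## 3 Cut Packings

Give each terminal $x$ a *price* $P(x)\ge0$, and call $Y(z,x)=l(z,x)+P(x)$ its *height* at the vertex $z$. Give each vertex $z$ a *ceiling* $q(z)$. Let $x_1,\dots,x_m$ be a sequence of terminals, called *seeds*, in which repetitions are allowed. The *gap* of seed $\sigma$ at $z$ is
$$g_\sigma(z)=\Big(\min\big\{q(z),\ \min_{\sigma'\ne\sigma}Y(z,x_{\sigma'})\big\}-Y(z,x_\sigma)\Big)_+ .$$

The *sets of seed $\sigma$* are $\{z:g_\sigma(z)>\theta\}$ for $\theta>0$, and we pack them with weight $d\theta$. At most one gap is positive at any vertex, so sets of different seeds are disjoint. The total weight of the cuts containing the edge $(u,v)$ is
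$$\Delta(u,v)=\sum_\sigma|g_\sigma(u)-g_\sigma(v)|.$$
Hence $\sum_e\mathbf c(e)\Delta(e)$ is the weighted capacity of the packed cuts, and $\sum_e\mathbf d(e)\Delta(e)$ is the weighted demand they separate.

To bound $\Delta(u,v)$ from below, let $L=l(u,v)$. For $0<r<L$ put
$$A_r=\{x\in T:Y(u,x)<r\},\qquad B_r=\{x\in T:Y(v,x)<L-r\}.$$
These sets are disjoint by the triangle inequality. Consider two events:

- $U_r$: $r\le q(u)$, exactly one seed lies in $A_r$, and some seed lies in $B_r$.
- $W_r$: $L-r\le q(v)$, exactly one seed lies in $B_r$, and some seed lies in $A_r$.

**Claim 3.1** $\ \Delta(u,v)\ge\int_0^L(\mathbf 1_{U_r}+\mathbf 1_{W_r})\,dr$.

**Proof:** Suppose $U_r$ holds. The seed $\sigma$ in $A_r$ is the unique lowest seed at $u$, so it does not depend on $r$. Moreover $Y(u,x_\sigma)<r\le Y(u,x_\sigma)+g_\sigma(u)$, so these $r$ have measure at most $g_\sigma(u)$. Since $x_\sigma\notin B_r$ and another seed lies in $B_r$, we have $g_\sigma(v)=0$. Thus the term of $\sigma$ in $\Delta(u,v)$ pays for the events $U_r$. Symmetrically, the events $W_r$ are paid for by a seed whose gap is positive at $v$ and zero at $u$, which is a different seed. ■

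To bound $\Delta(u,v)$ from above, we move the heights linearly from $Y(u,\cdot)$ to $Y(v,\cdot)$ in unit time. Each height has velocity $s\cdot l(u,v)$ for some $s\in[-1,1]$, which we call its *slope*. Time splits into finitely many intervals, on each of which one ordering of the terminals by height is valid. On such an interval only the first seed in the ordering can have a positive gap. The gaps vary continuously, so $\Delta(u,v)$ is at most the time integral of the speed of that one gap. We will use the inequality
$$|s-s'|\le1-ss'\qquad\text{for }s,s'\in[-1,1].\tag{1}$$

With the seed weights of [12], gaps already save a factor of two.

**Theorem 3.1** $\ \alpha/f\le\mathcal H(k)-\frac14-\frac1{2k}$.

**Proof:** Take $P=0$ and $q=\infty$. Make each terminal a seed independently with probability $p$, and pack nothing if there are fewer than two seeds. Let $\hat l(e)=\int_0^1\mathbf E[\Delta(e)]\,dp/p$.

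If $u,v$ are terminals, then $a=|A_r|$ and $b=|B_r|$ are positive. The event $U_r$ has weight
$$\int_0^1a(1-p)^{a-1}\big(1-(1-p)^b\big)\,dp=\frac b{a+b},$$
and $W_r$ has weight $a/(a+b)$. Claim 3.1 gives $\hat l(u,v)\ge l(u,v)$.

Now take any edge and move the heights. Let $s_1,\dots,s_k$ be the slopes in order of height, and let $z_j=s_1+\dots+s_j$. The first two seeds have ranks $i<j$ with weight $\int_0^1p(1-p)^{j-2}dp=1/(j(j-1))$. By (1),
$$\sum_{i<j}|s_i-s_j|\le j-1-s_jz_{j-1}\le j-\tfrac12-\tfrac12(z_j^2-z_{j-1}^2).$$
The weights decrease with $j$, so summation by parts gives
$$\sum_{j=2}^k\frac{z_j^2-z_{j-1}^2}{j(j-1)}\ge-\frac{z_1^2}{2}\ge-\frac12.$$
Therefore $\hat l(e)\le\big(\mathcal H(k)-\frac14-\frac1{2k}\big)l(e)$. Every packed set has sparsity at least $\alpha$, so
$$\alpha D\le\alpha\sum_e\mathbf d(e)\hat l(e)\le\sum_e\mathbf c(e)\hat l(e)\le\Big(\mathcal H(k)-\frac14-\frac1{2k}\Big)C.\qquad■$$

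This proof does not use the disjointness of the sets. Disjointness implies that fewer than $j$ seeds can own a set of sparsity below $\rho_j$. We could ignore those seeds if no single seed separated much of the demand. Prices will arrange this, and lead to our main result.

**Theorem 3.2** *For every integer $t\ge8$,*
$$\frac1f\le\frac{t+1}{t-7}\left(\Psi+\frac{2t\ln(80t^2)}{\alpha}\right).$$
*In particular, $1/f\le(1+\epsilon)\Psi+O(\epsilon^{-1}\log(2/\epsilon))/\alpha$ for $0<\epsilon\le1$. Since $\Psi\ge1/\alpha$, also $1/f=O(\Psi)$.*

**Corollary 3.3** *Let $J$ be the largest number of disjoint sets of sparsity below $4\mathcal H(k)\alpha$, and let $N$ be the number of sets of sparsity below $32\mathcal H(k)\alpha$. Then $\alpha/f=O(\log J)=O(\log\log 3N)$.*

**Proof:** We have $J\ge2$ and $\Psi\le(\mathcal H(J)+1/4)/\alpha$, which gives the first bound.

Let $S_1,\dots,S_J$ be the disjoint sets, and let $X$ be the demand on $\bigcup_i\nabla(S_i)$. Then $X\ge\frac12\sum_i\mathbf d(\nabla(S_i))$. The union of a uniformly random subfamily separates demand at most $X$, and $X/2$ on average. So with probability at least $1/3$ it separates at least $X/4$. Its capacity is at most $\sum_i\mathbf c(\nabla(S_i))$, so its sparsity is then below $32\mathcal H(k)\alpha$. Hence $N\ge2^J/3$. ■

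## 4 Proof of Theorem 3.2

Let $\pi$ be a probability measure on $T$, to be chosen later. The *$\tau$-quantile* of a function $y$ on $T$ is the least $a$ with $\pi\{x:y(x)\le a\}\ge\tau$. We first show that raising a few prices makes the sets of every seed small.

**Lemma 4.1** *Given prices $P$, $0<\tau\le1$ and $K\ge1$, there are prices $P'\ge P$ with the following properties.*

1. *$\pi\{x:P'(x)\ne P(x)\}\le1/K$.*
2. *If $q(z)$ is the $\tau$-quantile of $l(z,\cdot)+P'$, then every $x$ with $\pi(x)>0$ satisfies $\pi\{z:l(z,x)+P'(x)<q(z)\}\le K\tau$.*

**Proof:** Let $z$ and $x$ range over the support of $\pi$. Minimize
$$\sum_{z,x}\pi(z)\pi(x)\,\xi(z,x)\,\big(l(z,x)+P(x)\big)$$
over $0\le\xi\le1$, subject to
$$\sum_x\pi(x)\xi(z,x)=\tau\ \text{ for all }z,\qquad\sum_z\pi(z)\xi(z,x)\le K\tau\ \text{ for all }x.$$
The constant $\xi=\tau$ is feasible. Fix an optimal $\xi$, and write optimal multipliers for the two families of constraints as $\pi(z)a(z)$ and $\pi(x)p(x)$, with $p\ge0$. Put $P'=P+p$, where $p=0$ outside the support.

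By complementary slackness, $\xi(z,x)=1$ when $l(z,x)+P'(x)<a(z)$, and $\xi(z,x)=0$ when $l(z,x)+P'(x)>a(z)$. The latter fact and the constraint at $z$ give $q(z)\le a(z)$. The former fact and the constraint at $x$ then give property 2.

The constraint at $x$ is tight whenever $p(x)>0$. Since $\sum_{z,x}\pi(z)\pi(x)\xi(z,x)=\tau$, we get $K\tau\cdot\pi\{p>0\}\le\tau$, which is property 1. ■

Put $Q=(80t^2)^t$, $R=8Q$ and $\mu_i=R^{-i}$. Let $h$ be the least integer with $R^h\ge tk$. The packing has *levels* $i=0,\dots,h-1$, with parameters
$$\tau_i=\min\{1,t\mu_i\},\qquad K_i=t2^{i+1},\qquad M_i=tR^{i+1}.$$
Starting from zero prices, apply Lemma 4.1 successively with $(\tau_i,K_i)$. This gives prices $P_0\le P_1\le\cdots$ and ceilings $q_i$. The terminals that ever receive a positive price have measure at most $\sum_i1/K_i\le1/t$.

At level $i$, for each $m=1,\dots,M_i$, we draw $m$ independent seeds from $\pi$ and pack their sets with weight $1/m$. For a function $F$ of the seeds, write
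$$\langle F\rangle_i=\sum_{m=1}^{M_i}\frac1m\,\mathbf E\,F(x_1,\dots,x_m).$$
By Lemma 4.1, every gap at level $i$ satisfies
$$\pi\{g_\sigma>0\}\le K_i\tau_i\le2t^2(4Q)^{-i}.\tag{2}$$

**Lemma 4.2** *At every level, every edge $e$ satisfies $\Delta(e)\le2l(e)$ and $\langle\Delta(e)\rangle_i\le\Lambda\,l(e)$, where $\Lambda=(1+1/t)\ln Q$.*

**Proof:** Write $\tau=\tau_i$ and $M=M_i$. Move the heights as in Section 3, keeping the ceiling equal to their $\tau$-quantile. During an interval with a fixed ordering, lay the terminals out along $(0,1]$ in that order, with $x$ occupying a left-open interval of length $\pi(x)$. Let $s(b)$ be the slope of the terminal at position $\min\{b,\tau\}$.

The seeds may be viewed as uniform points of $(0,1]$. Let $b_1<b_2$ be the first two, with $b_2=1$ if $m=1$. The gap of the first seed is the height at position $\min\{b_2,\tau\}$ minus the height at position $\min\{b_1,\tau\}$. Its speed is $|s(b_1)-s(b_2)|\,l(e)\le2l(e)$, which proves the first assertion.

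It remains to show that $\langle|s(b_1)-s(b_2)|\rangle_i\le\Lambda$. The terms with $m\ge2$ give $(b_1,b_2)$ the density $\kappa(b_2)$, where
$$\kappa(b)=\sum_{m=2}^M(m-1)(1-b)^{m-2}\le\min\{b^{-2},M^2/2\}.$$
Nothing is contributed when $b_1>\tau$. So the term $m=1$ and the region $b_2>\tau$ together contribute at most $2\tau\big(1+\int_\tau^1b^{-2}db\big)=2$.

Put $z(b)=\int_0^bs$. By (1), the rest is at most
$$\int_0^\tau b\,\kappa(b)\,db-\int_0^\tau\kappa(b)s(b)z(b)\,db.$$
The first integral is at most $\frac14+\ln(M\tau)$, as one sees by splitting it at $1/M$. The second equals $\frac12\kappa(\tau)z(\tau)^2-\frac12\int_0^\tau\kappa'z^2$, which is non-negative because $\kappa$ is non-increasing. Since $M\tau\le t^2R$, the total is at most
$$\tfrac94+\ln(t^2R)\le\ln(80t^2Q)=\Lambda.\qquad■$$

Call a terminal $u$ *good* if $P_{h-1}(u)=0$ and $\pi(u)\ge\mu_h$. The other terminals have measure at most $1/t+k\mu_h\le2/t$.

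**Lemma 4.3** *If $u$ and $v$ are good, then $\sum_i\langle\Delta(u,v)\rangle_i\ge(1-2/t)\,l(u,v)$.*

**Proof:** Fix $0<r<l(u,v)$. By Claim 3.1, it suffices to find a level at which $U_r$ and $W_r$ have total weight at least $1-2/t$.

Let $a_i$ and $b_i$ be the measures of $A_r$ and $B_r$ under the prices $P_i$. They are non-increasing in $i$, and $a_i+b_i\le1$. Both are at least $\mu_h$, because $u\in A_r$ and $v\in B_r$.

Take the least $i$ with $\min\{a_i,b_i\}\ge\mu_{i+1}$. Write $a=a_i$ and $b=b_i$, and assume by symmetry that $a\le b$. Then $a<\mu_i$: this is clear for $i=0$, and otherwise follows from the minimality of $i$. Thus $a<\tau_i$, which implies $r\le q_i(u)$. Using $aM_i\ge t$, we find
$$\langle\mathbf 1_{U_r}\rangle_i=\sum_{m=1}^{M_i}a\big[(1-a)^{m-1}-(1-a-b)^{m-1}\big]\ge\frac b{a+b}-(1-a)^{M_i}\ge\frac b{a+b}-\frac1t.$$
If $b<\tau_i$, the same computation gives $W_r$ weight at least $a/(a+b)-1/t$, and we are done. Otherwise $\tau_i\le b<1$, so $b\ge\tau_i=t\mu_i>ta$. Then $U_r$ alone has weight at least $1-2/t$. ■

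Put $j_0=1$, and $j_i=Q^{i-1}$ for $i\ge1$. A seed at level $i$ is *exceptional* if one of its sets has sparsity below $\rho_{j_i}$. By disjointness, each sequence has at most $j_i-1$ exceptional seeds. The next two claims bound what the exceptional seeds and the other seeds can separate.

**Claim 4.1** $\ \sum_i\big\langle\sum_{\sigma\text{ exceptional}}\pi\{g_\sigma>0\}\big\rangle_i\le1/(4t)$.

**Proof:** Levels $0$ and $1$ have no exceptional seeds. Level $i$ has total weight $\mathcal H(M_i)\le(i+2)\ln R\le2^{i+1}\ln R$. By (2), the sum is at most
$$\sum_{i\ge2}2^{i+1}\ln R\cdot Q^{i-1}\cdot2t^2(4Q)^{-i}=\frac{2t^2\ln R}{Q}.$$
This is at most $1/(4t)$, since both $\ln R$ and $8t^3$ are at most $\sqrt Q$. ■

**Claim 4.2** *Over all levels, the sets of the non-exceptional seeds separate weighted demand at most $(1+1/t)\big(\Psi+2(\ln Q)/\alpha\big)C$.*

**Proof:** At level $i$ these sets have sparsity at least $\rho_{j_i}$. By Lemma 4.2 their weighted capacity is at most $\Lambda C$. So the demand in question is at most $\Lambda C\sum_i1/\rho_{j_i}$. The first two terms of this sum are at most $1/\alpha$ each. For $i\ge2$,
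$$\frac{\ln Q}{\rho_{j_i}}\le\sum_{j=j_{i-1}}^{j_i-1}\frac1{j\rho_j},$$
and these ranges of $j$ are disjoint. ■

We now choose
$$\pi(u)=\frac1{2D}\sum_v\mathbf d(u,v)\,l(u,v).$$
The edges with an endpoint in a set $Z$ then contribute at most $2D\pi(Z)$ to $D$. So the edges between good terminals contribute at least $(1-4/t)D$, and Lemma 4.3 gives
$$\sum_i\Big\langle\sum_e\mathbf d(e)\Delta(e)\Big\rangle_i\ge(1-6/t)D.\tag{3}$$

A single gap $g_\sigma$ changes by at most $2l(e)$ along $e$, and only if $e$ has an endpoint where $g_\sigma>0$. Its sets therefore separate weighted demand at most $4D\,\pi\{g_\sigma>0\}$. By Claim 4.1, the exceptional seeds account for at most $D/t$ in (3). Claim 4.2 now yields
$$(1-7/t)D\le(1+1/t)\big(\Psi+2(\ln Q)/\alpha\big)C.$$
Since $1/f=D/C$ and $\ln Q=t\ln(80t^2)$, Theorem 3.2 follows. ■

## 5 An algorithm for finding disjoint sparse cuts

The packing has too many seed sequences to list, but a small sample serves equally well.

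**Theorem 5.1** *For fixed $\epsilon>0$ there is a randomized polynomial time algorithm that outputs, for each $j\le k$, a family of $j$ disjoint sets. If $\rho'_j$ is the largest sparsity in the $j$-th family, then with probability at least $1-k^{-2}$,*
$$\frac1f\le(1+\epsilon)\sum_{j=1}^k\frac1{j\rho'_j}+\frac{O_\epsilon(1)}{\rho'_1}.$$

**Proof:** Fix $t>8$ with $(t+2)/(t-8)\le1+\epsilon$. Compute $l$ and the prices by linear programming. A *trial* at level $i$ picks $m\le M_i$ with probability $1/(m\mathcal H(M_i))$ and draws $m$ seeds. Here $M_i=O(k)$, and each seed has at most $n$ distinct non-empty sets. Run $\nu$ trials per level, and give each the weight $\mathcal H(M_i)/\nu$.

By Lemma 4.2, in every trial $\sum_e\mathbf d(e)\Delta(e)\in[0,2D]$ and $\sum_e\mathbf c(e)\Delta(e)\in[0,2C]$. Both $h$ and $\mathcal H(M_i)$ are $O(\log k)$. By Hoeffding's inequality, $\nu=O(\log^5k)$ trials estimate the two weighted totals at every level within $D/(th)$ and $C$ respectively, with probability at least $1-k^{-2}$.

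In each trial, select the sparsest set of each seed. The $j$ sparsest of these sets, when there are that many, form a candidate for the $j$-th family. So do the singletons of the first $j$ terminals. Output the best candidate. Then $\rho'_j$ is non-decreasing in $j$, and in every trial fewer than $j$ seeds have a set of sparsity below $\rho'_j$.

These are the only properties of the $\rho_j$ used in Claims 4.1 and 4.2. So the end of Section 4 applies to the sample, with $\rho'_j$ in place of $\rho_j$, with $1-7/t$ in (3), and with $\Lambda+1\le(1+2/t)\ln Q$ in place of $\Lambda$. The resulting coefficient is $(t+2)/(t-8)$. ■

Take $\epsilon=1$, and let $J$ be as in Corollary 3.3. Since $\rho'_j\ge\rho_j$, the terms with $j>J$ contribute at most $1/(2\alpha)\le1/(2f)$ to the right-hand side. Hence the algorithm finds a cut of sparsity $\rho'_1=O(\log J)\cdot f$.

## 6 Uniform Demands

For the lower bounds we use two facts about random 3-regular graphs on $n$ vertices. Each holds with probability tending to one.

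- There is an absolute constant $h_0>0$ such that at least $h_0|S|(n-|S|)/n$ edges leave every set $S$ [6]. After decreasing $h_0$, such a graph exists for every even $n\ge4$.
- For each $\delta>0$ there is $\gamma>0$ such that at least $(1-\delta)|S|$ edges leave every set with $|S|\le\gamma n$ [14, Theorem 4.16].

**Theorem 6.1** *If every pair of terminals has demand one, then $1/f\le(1/2+\epsilon)\Psi+O_\epsilon(1)/\alpha$ for every $\epsilon>0$. This is false if $1/2$ is replaced by a number below $1/(3\ln2)=0.4808\ldots$*

**Proof:** Use the packing of Section 4 with $\pi$ uniform on $T$, and put $\eta=C/(\alpha k^2)$. Suppose $F:V\to\mathbf R$ changes by at most $l(e)$ along every edge $e$. Its level sets have sparsity at least $\alpha$, so independent uniform terminals $v,v'$ satisfy
$$\mathbf E\,(F(v)-F(v'))_+\le\eta.\tag{4}$$

Let $\lambda(z)$ be the $\mu_1$-quantile of $l(z,\cdot)$, and let $\bar\lambda$ be its mean over $T$. Applying (4) to $F=l(u,\cdot)$ gives $\mu_1\mathbf E_v(l(u,v)-\lambda(u))_+\le\eta$. Therefore
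$$D\le\tfrac12k^2(\bar\lambda+R\eta).\tag{5}$$
Applying (4) to $F=\lambda$ and using convexity gives $\mathbf E_u(\bar\lambda-\lambda(u))_+\le\eta$.

Keep only the levels $i\ge1$ and the thresholds $\theta<\bar\lambda$. This replaces each gap by $\tilde g_\sigma=\min\{g_\sigma,\bar\lambda\}$. Let $u$ be a terminal that is never priced, and let $0<r<\min\{\lambda(u),\bar\lambda\}$. The measures $a_i$ of $A_r=\{x:Y(u,x)<r\}$ lie in $[\mu_h,\mu_1)$. So the least $i$ with $a_i\ge\mu_{i+1}$ has $i\ge1$ and $a_i<\mu_i$. At that level $r\le q_i(u)$, and exactly one seed lies in $A_r$ with weight $1-(1-a_i)^{M_i}\ge1-1/t$. Integrating over $r$, as in Claim 3.1, and averaging over $u$ gives
$$\sum_{i\ge1}\Big\langle\sum_\sigma\mathbf E_u\,\tilde g_\sigma(u)\Big\rangle_i\ge(1-2/t)\bar\lambda-\eta.$$
By Claim 4.1, the exceptional seeds contribute at most $\bar\lambda/t$ to this sum.

By (2), every set $S$ that we kept has at most $k/t$ terminals, so $\mathbf d(\nabla(S))\ge(1-1/t)k^2\pi(S)$. Claim 4.2 now gives
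$$(1-4/t)k^2\bar\lambda-C/\alpha\le(1+1/t)\big(\Psi+2(\ln Q)/\alpha\big)C.$$
Together with (5), this yields $1/f\le\frac{t+1}{2(t-4)}\Psi+O_t(1)/\alpha$. Taking $t$ large proves the upper bound.

For the lower bound, take a 3-regular graph with both properties above, with unit capacities and $T=V$. Then $\alpha\ge h_0/n$. One of any $j$ disjoint sets has at most $n/j$ vertices, so $\rho_j\ge(1-\delta)/n$ for $j\ge1/\gamma$. Thus
$$\Psi\le\frac{n\ln n}{1-\delta}+O_\delta(n).$$
The graph has $3n/2$ edges and average distance at least $\log_2n-O(1)$. Its shortest path metric therefore gives $1/f\ge(1-o(1))\,n\ln n/(3\ln2)$. Let $n\to\infty$ and then $\delta\to0$. ■

## 7 A Matching Lower Bound

For arbitrary demands, lower bounds on the $\rho_j$ imply nothing better than Theorem 3.2, up to a constant factor.

**Theorem 7.1** *There is an absolute constant $c_0>0$ with the following property. For every $k\ge2$ and all $0<w(1)=w(2)\le\dots\le w(k)$, some instance with at most $k$ vertices has $\rho_j\ge w(j)$ for all $j\le k$, and*
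$$\frac1f\ge c_0\sum_{j=1}^k\frac1{j\,w(j)}.$$

**Proof:** Let $N_p=2^{2^p}$. Grouping the terms with $N_p<j\le N_{p+1}$ gives
$$\sum_{j=1}^k\frac1{j\,w(j)}\le\frac{\mathcal H(N_6)}{w(1)}+\sum_{p\ge6,\ N_p\le k}\frac{2^p}{w(N_p)}.\tag{6}$$
A single edge of capacity $w(1)$ and demand one attains the first term up to a constant. It remains to attain the second, so we may assume $N_6\le k$. Let $p^*$ be the largest $p$ with $N_p\le k$.

*The network.* Let $G_5$ be one edge of capacity one and length one. For $6\le p\le p^*$, put $g=2^{p-4}$ and $b=4^g$. Take a 3-regular graph $X$ on $b$ vertices with the first property listed in Section 6. To obtain $G_p$, replace each edge $(s,s')$ of $G_{p-1}$, of capacity $c$ and length $\ell$, by the following gadget.

- There are $3g$ layers, each a copy of $V(X)$.
- Vertex $(a,x)$ of layer $a$ is joined to $(a+1,y)$ whenever $y=x$ or $y$ is adjacent to $x$ in $X$.
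- Four parallel edges join $s$ to each vertex of the first layer, and four join $s'$ to each vertex of the last.
- Every edge has capacity $c/(4b)$ and length $\ell/(3g+1)$.

The gadget carries a flow of value $c$ from $s$ to $s'$. So substitution never decreases the capacity needed to separate a given set of old vertices from the other old vertices. It preserves the distances between old vertices. It also preserves the sum of capacity times length, which remains one.

The gadget has $4b(3g+1)\le2^{4g}$ edges. So $G_p$ has at most $2^{2^{p-1}}$ edges and at most $N_p$ vertices. Our network is $G_{p^*}$, with parallel edges merged, and $l$ is its shortest path metric.

*The demands.* In each gadget created at step $p$, put demand $h_0c/(12b^2)$ between every two vertices of the same layer $a$, for $g<a\le2g$. Call these demands $\mathbf d_p$. We claim that
$$\mathbf d_p(\nabla(S))\le\mathbf c(\nabla(S))\ \text{ for all }S,\qquad\sum_e\mathbf d_p(e)l(e)\ge\frac{h_0\,2^{p-4}}{192}.\tag{7}$$

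It suffices to check both in $G_p$. Suppose $S$ meets layer $a$ of a gadget in $A$. For each edge $xy$ of $X$ with $x\in A$ and $y\notin A$, the path $(a,x),(a+1,y),(a,y)$ contains a cut edge. No edge lies on more than three of these paths. So the cut has capacity at least $h_0c|A|(b-|A|)/(12b^2)$ between layers $a$ and $a+1$. This equals the demand it separates in layer $a$. Summing over layers and gadgets proves the first part of (7).

Fewer than $3\cdot2^{g-1}\le b/2$ vertices of $X$ lie within distance $g-1$ of a given vertex. So each layer has at least $b^2/4$ pairs at distance at least $g$ in $X$. For $g<a\le2g$, a path joining such a pair uses at least $g$ edges of the gadget, since it either projects to a walk in $X$ or reaches $s$ or $s'$. Its length is thus at least $\ell/4$. The gadget therefore contributes at least $h_0gc\ell/192$ to $\sum_e\mathbf d_p(e)l(e)$. Summing over the edges of $G_{p-1}$ proves the second part of (7).

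Let $\mathbf d=\sum_p\gamma_p\mathbf d_p$, where the $\gamma_p\ge0$ are determined by $\sum_{p'=p}^{p^*}\gamma_{p'}=1/w(N_p)$.

*The cuts.* If $j>N_{p^*}$, then $\rho_j=\infty$. Otherwise let $p\ge6$ be least with $j\le N_p$. Among any $j$ disjoint sets, one separates no demand created before step $p$. This is trivial for $p=6$, and for $p>6$ one of the sets avoids all vertices of $G_{p-1}$. By (7), that set has sparsity at least $w(N_p)\ge w(j)$. Hence $\rho_j\ge w(j)$.

*The flow.* Since $\sum_e\mathbf c(e)l(e)\le1$, duality, (7) and summation by parts give
$$\frac1f\ge\frac{h_0}{3072}\sum_{p=6}^{p^*}\gamma_p2^p\ge\frac{h_0}{6144}\sum_{p=6}^{p^*}\frac{2^p}{w(N_p)}.$$
This is the second term of (6) up to a constant. The better of the two instances proves the theorem. ■
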